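# Sharp evaluation complexity exponents for smooth constrained nonlinear optimization using scaled KKT conditions and high-order models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of evaluations needed to compute an approximate scaled KKT point, or an approximate infeasible critical point, of a smooth nonconvex problem. Derivatives up to order $p$ are available and no constraint qualification is assumed. Cartis, Gould and Toint proved a bound of $O(\epsilon_P^{-1/p}\epsilon_D^{-(p+1)/p})$, where $\epsilon_P$ and $\epsilon_D$ are the primal and dual thresholds. We first reduce this bound, under the same assumptions, to
$$O\Big(\epsilon_D^{-\frac{p+1}{p}}+\epsilon_D^{-1}\min\big[\epsilon_P^{-\frac1{p+1}},\epsilon_D^{-\frac2{p+1}}\big]+\log\log\epsilon_P^{-1}\Big).$$
For equality constrained problems we then determine the complexity for every pair of thresholds. Up to powers of $|\log\epsilon_D|$, it is
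$$\epsilon_D^{-\frac{p+1}{p}}+\epsilon_D^{-1}\min\big[\epsilon_P^{-\frac1{p+1}},\epsilon_D^{-\frac3{2p+1}}\big]+\log\log\epsilon_P^{-1}.$$
Thus, for $p\ge2$, accurate feasibility makes the problem strictly harder than its unconstrained counterpart, and the exponent saturates at $(2p+4)/(2p+1)$. For second-order methods this is $8/5$ rather than $3/2$.

## 1 Introduction

In [1], Cartis, Gould and Toint considered minimizing a smooth function subject to nonlinear equations and an inexpensive convex constraint. Their two-phase method needs $O(\epsilon_P^{-1/p}\epsilon_D^{-(p+1)/p})$ evaluations. It returns either an approximate infeasible critical point of the constraint violation, or a point satisfying the Karush-Kuhn-Tucker (KKT) conditions with a tolerance scaled by the multipliers. The approach was extended to higher-order criticality in [2], and a trust-funnel method attains the same order for $p=2$ [3]. Unscaled conditions were analyzed in [4]. Without constraints the complexity is $\Theta(\epsilon_D^{-(p+1)/p})$ [5, 6], so the factor $\epsilon_P^{-1/p}$ is what these analyses pay for feasibility.

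Later work improves on this factor for restricted problem classes. Hinder and Ye [7] treat inequality constraints by barrier methods, and Goyens and Grapiglia [8] assume a Polyak-Łojasiewicz condition on the violation. Under a linear independence constraint qualification, Dimou and O'Neill [9] obtain the orders $\epsilon_D^{-3/2}$ and $\epsilon_P^{-1}$. They observe that their bounds match the unconstrained ones except when feasibility is required to high accuracy. As for lower bounds, Shi and Wang [10] consider first-order methods under Jacobian regularity, and Hamaguchi, Marumo and Takeda [11] consider convex constraints accessed by projection. To our knowledge, the true dependence on $\epsilon_P$ in the setting of [1] has not been determined.

Our purpose is to determine it. Section 2 improves the main theorem of [1] in its full generality. Section 3 improves it further for equality constraints. Section 4 proves a lower bound, valid for all deterministic algorithms, which matches the latter result up to logarithmic factors. Section 5 discusses these results and the one regime where a gap in the exponent remains.

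Several ingredients are borrowed. Decreasing targets for the objective come from [1]. Placing Taylor models of the residuals inside a norm follows [12, 13]. The corrector in Section 3 is a form of the classical second-order correction. Section 4 adapts the principle of sequentially revealed information from [6], arranged in a recursive pattern reminiscent of Bennett's pebbling [14]. It also uses the classical realization of rational functions by linear systems.

## 2 The general constrained case

We consider the problem
$$\min_{x\in\mathcal F}f(x)\quad\text{subject to}\quad c(x)=0,\tag{2.1}$$
where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $x_0\in\mathcal F$ is given. An evaluation returns $f$, $c$ and their derivatives up to order $p\ge1$ at one point. Norms are Euclidean or induced by the Euclidean norm. For some $\beta\in(0,1]$, let $\mathcal C_\beta=\{x\in\mathcal F:\|c(x)\|\le\beta\}$. Our assumptions are those of the main theorem of [1].

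**AS.1** The set $\mathcal F$ is non-empty, closed and convex.

**AS.2** The functions $c$ and $f$ are $p$ times continuously differentiable near $\mathcal F$ and $\mathcal C_\beta$, respectively. A constant $L\ge1$ bounds the norms and the Lipschitz constants of the derivatives of orders $1$ to $p$ of $c$ on $\mathcal F$, and of $(f,c)$ on $\mathcal C_\beta$.

**AS.3** The values of $f$ on $\mathcal C_\beta$ lie in an interval of length $\Delta$.

For $x\in\mathcal F$, define
$$\chi(x,g)=\max\{-\langle g,h\rangle:\ x+h\in\mathcal F,\ \|h\|\le1\},\qquad \chi_\phi(x)=\chi(x,\nabla\phi(x)),$$
and let $\Lambda(x,y)=f(x)+y^Tc(x)$. Given $\epsilon_P\in(0,\beta/2]$ and $\epsilon_D\in(0,1)$, we seek $x\in\mathcal F$ such that either
$$\|c(x)\|>\epsilon_P\quad\text{and}\quad\chi_{\frac12\|c\|^2}(x)\le\epsilon_D\|c(x)\|,\tag{2.2}$$
or, for some computed $y$,
$$\|c(x)\|\le\epsilon_P\quad\text{and}\quad\chi_\Lambda(x,y)\le\epsilon_D\|(y,1)\|.\tag{2.3}$$
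These imply the termination conditions of [1]. That paper also allows $\chi$ to be defined with another norm satisfying $\|\cdot\|\le\kappa_n\|\cdot\|_\chi$. By convexity of $\mathcal F$, this case is covered on dividing $\epsilon_D$ by $\max[1,\kappa_n]$.

We write $\epsilon=\epsilon_D$ throughout. Constants hidden in $O(\cdot)$ depend only on $p$, $L$, $\beta$, $\Delta$ and a bound on $\|c(x_0)\|$.

Let $T_\phi(x,s)$ be the Taylor polynomial of degree $p$ of $\phi$ at $x$. For $\phi=c$ on segments in $\mathcal F$, and $\phi=(f,c)$ on segments in $\mathcal C_\beta$, we have
$$\|\phi(x+s)-T_\phi(x,s)\|\le L\|s\|^{p+1},\qquad\|\nabla\phi(x+s)-\nabla_sT_\phi(x,s)\|\le L\|s\|^p.\tag{2.4}$$
The function $\chi(x,\cdot)$ is sublinear and 1-Lipschitz. We also need its continuity in $x$.

**Lemma 2.1.** *Suppose that AS.1 and AS.2 hold. For $x,x'\in\mathcal C_\beta$,*
$$\chi_\Lambda(x',y)\le\chi_\Lambda(x,y)+3L\|(y,1)\|\,\|x'-x\|.$$

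**Proof.** Let $a=\|x'-x\|$. If $h'$ is admissible at $x'$, then $(x'+h'-x)/(1+a)$ is admissible at $x$. Hence $\chi(x',g)\le(1+a)\chi(x,g)+a\|g\|\le\chi(x,g)+2a\|g\|$. The result follows because $L\|(y,1)\|$ bounds both the norm and the Lipschitz constant of $\nabla_x\Lambda$. $\square$

Our algorithms are built on a single step. For $(a,b)\in\mathbb R^m\times\mathbb R$, put $\|(a,b)\|_+=\|(a,\max[b,0])\|$. This function is 1-Lipschitz. Where it is positive it is continuously differentiable, with a unit gradient whose last component is nonnegative. Given a weight $\omega\in[0,1]$ and a target $t$, let
$$r(x)=\big(c(x),\ \omega(f(x)-t)\big),\qquad\mu(x)=\|r(x)\|_+.$$
The objective is not evaluated when $\omega=0$. The parameter $\sigma$ below starts at 1 and is retained between calls.

> **Algorithm 2.1: STEP**
>
> We are given $\nu\in(0,1]$ and $x\in\mathcal F$ with $\mu(x)>0$ and $\chi_\mu(x)>\nu$. Either $\omega=0$ or $\mu(x)\le\beta/2$.
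>
> 1. Let $m(s)=\|T_r(x,s)\|_++\frac\nu4\|s\|+\sigma\|s\|^{p+1}$. Find $s$ with $x+s\in\mathcal F$ and $m(s)<m(0)$ such that
> $$\|T_r(x,s)\|_+\le\|s\|^{p+1}\quad\text{or}\quad\chi(x+s,\nabla m(s))\le\nu/4.$$
> 2. Accept $s$ if $\mu(x+s)\le\mu(x)-\frac\nu4\|s\|$. Otherwise double $\sigma$ and return to 1. A step with $\|c(x+s)\|>\mu(x)$ is rejected without evaluating $f$.

The model is coercive, and $\chi_\mu(x)>\nu$ provides a feasible descent direction at $s=0$. Any local minimizer with value below $m(0)$ is acceptable in Step 1, so that step is well defined. When $\|T_r(x,s)\|_+>0$, we denote by $u_s$ the gradient of $\|\cdot\|_+$ at $T_r(x,s)$.

**Lemma 2.2.** *Suppose that AS.1 and AS.2 hold. Then $\sigma\le\sigma_{\max}=2(2L/\beta)^{p+1}$, so that $O(1)$ steps are rejected in total. Moreover, for a constant $\kappa_s\in(0,1]$, every accepted step satisfies at least one of*

*(a) $\|s\|\ge\kappa_s\nu^{1/p}$;*

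*(b) $\mu(x+s)\le2L\|s\|^{p+1}$;*

*(c) $u_s$ is defined and $\chi(x+s,\nabla r(x+s)^Tu_s)\le3\nu/4$.*

**Proof.** The estimates (2.4) apply to $r$ if $\omega=0$. They also apply if $\omega>0$ and $\|s\|\le\beta/(2L)$, because the segment $[x,x+s]$ then lies in $\mathcal C_\beta$. For $\omega>0$ we have $\sigma\|s\|^{p+1}\le m(0)\le1$. Thus (2.4) applies whenever $\sigma\ge(2L/\beta)^{p+1}\ge L$, and gives $\mu(x+s)\le m(s)-\frac\nu4\|s\|$. The step is then accepted, which proves the first claim.

Let $\kappa_s=\min[\beta/(2L),(4L+4(p+1)\sigma_{\max})^{-1/p}]$ and suppose that (a) fails. If $\|T_r(x,s)\|_+\le\|s\|^{p+1}$, then (2.4) gives (b). Otherwise $\chi(x+s,\nabla m(s))\le\nu/4$ and
$$\|\nabla m(s)-\nabla r(x+s)^Tu_s\|\le\nu/4+(L+(p+1)\sigma)\|s\|^p\le\nu/2,$$
which gives (c). $\square$

We call RESTORE the procedure that repeats STEP with $\omega=0$ and $\nu=\epsilon$ until either $\|c(x)\|\le\epsilon_P$ or (2.2) holds. We set $\operatorname{ll}(\epsilon_P)=\log\log(16/\epsilon_P)$.

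**Lemma 2.3.** *Suppose that AS.1 and AS.2 hold. Started from $\bar x$, RESTORE stays within distance $4\|c(\bar x)\|/\epsilon$ of $\bar x$, and needs*
$$O\big(\|c(\bar x)\|\epsilon^{-\frac{p+1}p}+\epsilon^{-1}+\operatorname{ll}(\epsilon_P)\big)$$
*evaluations.*

**Proof.** Let $a_k$ be the value of $\|c\|$ at the $k$-th iterate. Summing $a_k-a_{k+1}\ge\frac\epsilon4\|s_k\|$ gives the distance bound.

Consider a step other than the last. In case (c), the failure of (2.2) at the new point gives
$$\frac\epsilon4<L\left\|\frac{T_c(x_k,s_k)}{\|T_c(x_k,s_k)\|}-\frac{c(x_{k+1})}{a_{k+1}}\right\|\le\frac{2L^2\|s_k\|^{p+1}}{a_{k+1}}.$$
Hence $\|s_k\|^{p+1}\ge\epsilon a_{k+1}/(8L^2)$, and this also holds in case (b). For some constant $\kappa\ge1$, therefore,
$$a_k-a_{k+1}\ge\kappa^{-1}\epsilon\min\big[\epsilon^{1/p},(\epsilon a_{k+1})^{1/(p+1)}\big].$$
At most $\kappa a_0\epsilon^{-(p+1)/p}$ such steps have $a_{k+1}\ge\epsilon^{1/p}$.

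For the others, put $\gamma=\kappa^{-1}\epsilon^{(p+2)/(p+1)}$ and $b_k=a_k\gamma^{-(p+1)/p}\ge a_k$. Then $b_k-b_{k+1}\ge b_{k+1}^{1/(p+1)}$. For $j\ge-1$, at most $1+2^{jp/(p+1)}$ of the values $b_{k+1}$ lie in $[2^j,2^{j+1})$. Summing over $j$ shows that $O(\epsilon^{1/(p+1)}/\gamma)=O(\epsilon^{-1})$ of these steps have $b_{k+1}\ge\frac12$. Thereafter $b_{k+1}\le b_k^{p+1}$, and $O(\operatorname{ll}(\epsilon_P))$ further steps suffice. $\square$

The objective is reduced by following targets. At variance with [1], the objective residual is weighted, and the radius $\tau$ of the tube in which we work may exceed $\epsilon_P$.

> **Algorithm 2.2: TARGET**
>
> We are given $\tau\in(0,\beta/2]$ and $x\in\mathcal F$ with $\|c(x)\|\le\tau$. Set $\nu=\min[\epsilon/8,\tau^{p/(p+1)}]$ and $\omega=8\nu/\epsilon$.
>
> 1. Set $t=f(x)-\omega^{-1}\sqrt{\tau^2-\|c(x)\|^2}$ and $u=r(x)/\tau$. If $\chi(x,\nabla r(x)^Tu)\le\nu$, go to 3.
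> 2. Apply STEP and replace $x$ by $x+s$. If $u=u_s$ is defined and $\chi(x,\nabla r(x)^Tu)\le\nu$, go to 3. Otherwise go to 1.
> 3. Write $u=(u_c,u_f)$. Return $x$, with $y=u_c/(\omega u_f)$ if $u_f>0$ and $y=8\|\nabla f(x)\|u_c/\epsilon$ otherwise.

Note that $\tau/\omega=\max[\tau,\epsilon\tau^{1/(p+1)}/8]\le1$.

**Lemma 2.4.** *Suppose that AS.1 and AS.2 hold and that TARGET starts from $\bar x$. Each iterate satisfies*
$$\|c(x)\|\le\tau,\qquad f(x)\le f(\bar x)+\frac\tau\omega-\frac\epsilon{32}\|x-\bar x\|.\tag{2.5}$$
*If $f\ge f_*$ at the iterates, then after*
$$O\Big(1+\frac{f(\bar x)-f_*+\tau/\omega}{\epsilon\,\nu^{1/p}}\Big)$$
*evaluations TARGET returns a pair with $\chi_\Lambda(x,y)\le\frac\epsilon4\|(y,1)\|$.*

**Proof.** Associate with each iterate $x_k$ the target $t_k$ of Step 1 and the corresponding function $\mu_k$. Then $\mu_k(x_k)=\tau$, $\|c(x_{k+1})\|\le\mu_k(x_{k+1})<\tau$ and $t_k\le f(x_k)\le t_k+\tau/\omega$. Since $\mu$ is nonincreasing and $\omega$-Lipschitz in $t$,
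$$t_k-t_{k+1}\ge\frac{\tau-\mu_k(x_{k+1})}\omega\ge\frac\epsilon{32}\|s_k\|.\tag{2.6}$$
Summation gives (2.5).

Every step but the last satisfies (a) or (b). In case (b), either $\|s_k\|^{p+1}\ge\tau/(4L)$ or $\mu_k(x_{k+1})\le\tau/2$. As $\tau\ge\nu^{(p+1)/p}$, (2.6) shows in all cases that the target decreases by at least a constant multiple of $\epsilon\nu^{1/p}$. This gives the evaluation count.

At termination with $u_f>0$,
$$\chi_\Lambda(x,y)\le\frac\nu{\omega u_f}=\frac\epsilon8\|(\omega y,1)\|\le\frac\epsilon8\|(y,1)\|.$$
If $u_f=0$, sublinearity gives $\chi_\Lambda(x,y)\le\|\nabla f(x)\|+\nu\|y\|\le\frac\epsilon4\|y\|$. $\square$

> **Algorithm 2.3: General constraints**
>
> Set $x=x_0$, $y=0$ and $\tau=\max[\epsilon_P,\beta\epsilon^2/2]$.
>
> 1. Update $x$ by RESTORE. Terminate if (2.2) or (2.3) holds.
> 2. Update $(x,y)$ by TARGET. Replace $\tau$ by $\max[\epsilon_P,\tau/2]$ and go to 1.

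**Theorem 2.5.** *Suppose that AS.1–AS.3 hold. Algorithm 2.3 produces a point satisfying (2.2) or (2.3) in*
$$O\Big(\epsilon_D^{-\frac{p+1}{p}}+\epsilon_D^{-1}\min\big[\epsilon_P^{-\frac1{p+1}},\epsilon_D^{-\frac2{p+1}}\big]+\operatorname{ll}(\epsilon_P)\Big)$$
*evaluations.*

**Proof.** If TARGET is run with $\tau=\epsilon_P$, its output satisfies (2.3). If it is run with $\tau\le\epsilon^2/(16L)$, the next call to RESTORE either yields (2.2) or, by Lemmas 2.1, 2.3 and 2.4, an $\epsilon_P$-feasible point where
$$\chi_\Lambda(x,y)\le(\epsilon/4+12L\tau/\epsilon)\|(y,1)\|\le\epsilon\|(y,1)\|.$$
There are thus $O(1)$ passes, and in each of them $\tau$ is at least a constant multiple of $\max[\epsilon_P,\epsilon^2]$. Since $\nu^{1/p}=\min[(\epsilon/8)^{1/p},\tau^{1/(p+1)}]$, Lemmas 2.3 and 2.4 give the bound. $\square$

## 3 Equality constraints

We now let $p\ge2$ and suppose that the convex constraint is absent or inactive.

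**AS.4** Either $\mathcal F=\mathbb R^n$, or $c(x_0)=0$ and $\mathcal F$ contains the unit ball centred at every $x\in\mathcal C_\beta$ with $f(x)\le f(x_0)+2$.

Longer steps are then possible. A step of length $d$ creates a violation of order $d^{p+1}$, which can be removed by moving a distance $w$ of order $d^{p+1}/\epsilon$. Near a critical point of the Lagrangian with moderate multipliers, this changes $f$ by only $O(w^2)$. Balancing this loss against a gain of order $\epsilon d$ motivates the definitions
$$d=\Big(\frac{\epsilon^3}{7200L^3|\log\epsilon|}\Big)^{\frac1{2p+1}},\quad\eta=Ld^{p+1},\quad w=\frac{12\eta}\epsilon,\quad\rho=\frac d{5|\log\epsilon|},\quad\tau=\frac{\epsilon^2}{24L}.$$
Then $10Lw^2=\epsilon\rho$. Up to logarithms, $w$ is of order $\epsilon^{(p+2)/(2p+1)}$. Since $p\ge2$, comparing exponents shows that, as $\epsilon\to0$,
$$d^p=o(\epsilon),\quad\epsilon=o(w),\quad\epsilon=o(\rho),\quad w^{p+1}=o(\tau),\quad\tau=o(\eta),\quad d^2=o(\tau^{\frac1{p+1}}).\tag{3.1}$$
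In particular,
$$\eta+\tau+wLd^p=o(w^2),\qquad\tau^{1/(p+1)}=o(d).\tag{3.2}$$
Until Theorem 3.3, we assume that $\epsilon$ is below a constant depending on $p,L,\beta,\Delta$, and that $\epsilon_P\le\tau/2$.

> **Algorithm 3.1: Equality constraints**
>
> 0. Obtain $x$ by applying RESTORE from $x_0$. Terminate if (2.2) holds.
> 1. Look for $(s,y)$ with $\|s\|\le d$, $\|T_c(x,s)\|\le2\eta$ and
> $$T_f(x,s)+w\|\nabla_sT_f(x,s)+\nabla_sT_c(x,s)^Ty\|+Lw^2\|(y,1)\|\le f(x)-\frac{\epsilon d}{200}.\tag{3.3}$$
> If none exists, go to 3.
> 2. Evaluate at $\hat x=x+s$. If some $s'$ satisfies $\|s'\|\le w$ and $\|T_c(\hat x,s')\|\le3\tau/4$, replace $x$ by $\hat x+s'$ and go to 1. Otherwise apply RESTORE from $\hat x$ and terminate.
> 3. Let $P(z)=\epsilon^4\cosh(\|z-x\|/\rho)$. Apply TARGET from $x$ to the objective $f+P$, obtaining $(x',y)$. Apply RESTORE from $x'$, keep $y$, and terminate.

In Step 3, the known function $P$ is included exactly in the models. Lemmas 2.2 and 2.4 use the smoothness of the objective only through the model errors (2.4), so they remain valid with the same constants.

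**Lemma 3.1.** *Suppose that AS.1–AS.4 hold. Each return from Step 2 to Step 1 preserves $\|c(x)\|\le\tau$ and decreases $f$ by at least $\epsilon d/200$. If the algorithm terminates in Step 2, then (2.2) holds.*

**Proof.** By induction and AS.4, the ball of radius $d+w$ around $x$ lies in $\mathcal C_\beta$. By (2.4), $\|c(\hat x)\|\le3\eta$.

Suppose that $s'$ exists and let $x_+=\hat x+s'$. Then $\|c(x_+)\|\le3\tau/4+Lw^{p+1}\le\tau$. Expanding $\Lambda(\cdot,y)$ at $\hat x$ gives
$$f(x_+)\le f(\hat x)+(3\eta+\tau)\|y\|+w\|\nabla_x\Lambda(\hat x,y)\|+\tfrac12Lw^2\|(y,1)\|.$$
Replacing $f(\hat x)$ and $\nabla_x\Lambda(\hat x,y)$ by their Taylor models at $x$ changes the right-hand side by at most $(\eta+wLd^p)\|(y,1)\|$. By (3.2), $f(x_+)$ is therefore at most the left-hand side of (3.3).

If no $s'$ exists, (2.4) and (3.1) show that $\|c\|>\tau/2\ge\epsilon_P$ within distance $w$ of $\hat x$. By Lemma 2.3, RESTORE stays within distance $12\eta/\epsilon=w$ of $\hat x$, so it must end with (2.2). $\square$

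The next result shows that the failure of Step 1 forces a solution to be close at hand.

**Lemma 3.2.** *Suppose that AS.1–AS.4 hold. Step 3 yields (2.2) or (2.3) in $O((\epsilon d)^{-1}+\operatorname{ll}(\epsilon_P))$ evaluations.*

**Proof.** Here $\nu=\tau^{p/(p+1)}$ and $\tau/\omega=\epsilon\tau^{1/(p+1)}/8$. By (2.5) and (3.2), every iterate $z$ of TARGET satisfies
$$f(z)+P(z)\le f(x)+o(\epsilon d)-\frac\epsilon{32}\|z-x\|.\tag{3.4}$$
Hence $P(z)\le\Delta+1$. Since $P\ge1/(2\epsilon)$ at distance $d$ or more from $x$, we deduce that $\|z-x\|<d$, and so $f(z)+P(z)\ge f(x)-Ld$. By Lemma 2.4 and (3.1), TARGET costs
$$O\big(d\,\epsilon^{-1}\tau^{-1/(p+1)}\big)=O\big((\epsilon d)^{-1}\big)$$
evaluations. By (3.4) and AS.4, $\chi(x',\cdot)$ is the Euclidean norm. Thus
$$\|\nabla_x\Lambda(x',y)+\nabla P(x')\|\le\tfrac\epsilon4\|(y,1)\|.$$

We claim that $\|\nabla_x\Lambda(x',y)\|\le\frac\epsilon2\|(y,1)\|$. Suppose not. Since $\|\nabla P\|\le P/\rho$, we obtain
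$$\|(y,1)\|\le\frac{4P(x')}{\epsilon\rho},\qquad\|\nabla_x\Lambda(x',y)\|\le\frac{2P(x')}\rho.$$
The first inequality gives $P(x')\ge\epsilon\rho/4>\epsilon^3$, and hence $\|x'-x\|>\rho|\log\epsilon|=d/5$. Then (3.4) yields $f(x')+P(x')\le f(x)-\epsilon d/200$.

Now let $s=x'-x$. We have $\|s\|\le d$ and $\|T_c(x,s)\|\le\tau+\eta\le2\eta$. By (2.4) and (3.2), the left-hand side of (3.3) is at most
$$f(x')+w\|\nabla_x\Lambda(x',y)\|+2Lw^2\|(y,1)\|\le f(x')+\frac{2\epsilon w+8Lw^2}{\epsilon\rho}P(x')\le f(x')+P(x').$$
So $(s,y)$ satisfies the conditions of Step 1. This contradiction proves the claim.

Finally, RESTORE moves by at most $4\tau/\epsilon$. Unless it yields (2.2), Lemma 2.1 shows that it increases $\chi_\Lambda$ by at most $\frac\epsilon2\|(y,1)\|$, so (2.3) holds. Its cost is given by Lemma 2.3. $\square$

**Theorem 3.3.** *Suppose that AS.1–AS.4 hold with known constants, and that $p\ge2$. For all $\epsilon_P\in(0,\beta/2]$ and $\epsilon_D\in(0,1)$, a point satisfying (2.2) or (2.3) can be computed in*
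$$O\Big(\epsilon_D^{-\frac{p+1}{p}}+\epsilon_D^{-1}\min\Big[\epsilon_P^{-\frac1{p+1}},\big(\epsilon_D^{-3}|\log\epsilon_D|\big)^{\frac1{2p+1}}\Big]+\operatorname{ll}(\epsilon_P)\Big)$$
*evaluations.*

**Proof.** Theorem 2.5 suffices if $\epsilon_D$ is not small or if the first term attains the minimum. Otherwise run Algorithm 3.1 with dual threshold $\epsilon_D/2$ and primal threshold $\min[\epsilon_P,\tau/2]$. Lemmas 2.3, 3.1 and 3.2 and AS.3 give the bound.

The output satisfies (2.2) or (2.3) for the original thresholds, unless it is reported as an infeasible critical point with $0<\|c(x)\|\le\epsilon_P$. In that case $y=2Lc(x)/(\epsilon_D\|c(x)\|)$ gives $\chi_\Lambda(x,y)\le L+\frac12\epsilon_D\|y\|=\epsilon_D\|y\|$, so (2.3) holds. $\square$

## 4 Lower bounds

We now allow any algorithm that knows $\mathcal F$, $x_0$ and the constants, and learns about $f$ and $c$ by evaluations. Its output counts as an evaluation point.

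The construction has three stages. We build a hard function whose unknown data enter only through variables in which it is locally constant. We then represent its known part by quadratic equations. Finally we rescale. The multipliers must remain small in Euclidean norm, since (2.3) would otherwise be easy to satisfy. For this reason we use a tree, of which essentially one branch is active at a time, instead of a chain.

In this section $\epsilon$ is sufficiently small. A quantity is *polylogarithmic* if it is at most $|\log\epsilon|^\kappa$ for some $\kappa$ depending only on $p$.

### 4.1 A function with hidden keys

Let $\psi$ be the even function equal to 1 on $[0,\frac18]$, to 0 on $[\frac14,\infty)$, and to
$$\Big[1+\exp\Big(\frac1{1/4-t}-\frac1{t-1/8}\Big)\Big]^{-1}$$
in between. It belongs to the Gevrey class of order 2, and $-\psi'\ge\psi(1-\psi)$ on $[0,\infty)$. Set $S(t)=\psi(t-1)$ and $B(t)=\psi(t)+\psi(t-1)$. Fix a compactly supported $\varphi$ in the same class with $|\varphi'|\le1$ and $\varphi'=-1$ on $[-2,2]$. Fix also a smooth $\theta:\mathbb R\to[0,1]$, equal to 1 on $[-\frac13,\frac13]$ and with support in $(-\frac12,\frac12)$.

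Take a complete binary tree of height $H\ge1$ with $Q=2^H\le\epsilon^{-2}$ leaves. Number its $K=2Q-1$ nodes in post-order, that is, left subtree, right subtree, root. Let $j(k)$ be the height of node $k$, and put
$$s_k=2^{j(k)/2},\qquad N=2H+3,\qquad\delta=\frac1{32H},\qquad C=N\max[8\delta^{-2},\|\varphi\|_\infty].$$
Node $k$ carries variables $Z_k=s_k\hat z_k\in\mathbb R^N$ and $U_k=s_k\hat u_k\in\mathbb R^{N+1}$. Define
$$M_k=S(\hat u_{k,0})\prod_{i=1}^NB(\hat z_{k,i}),\qquad h_k=\sum_{i=1}^NS(\hat u_{k,i})\varphi(\hat z_{k,i}).$$
Set $e_k=h_k$ at leaves. At a node with left child $l$ and right child $r$, set
$$e_k=M_rh_k+(1-M_r)\Big[2C+\tfrac12M_le_r+\tfrac12(1-M_l)\big(3j(k)C+e_l\big)\Big].\tag{4.1}$$
Let $G(Z,U)=Qe_K$.

The unknown data are keys $b_1,\dots,b_K\in\{0,1\}^N$. With $\Theta_0=1$, define
$$\Theta_k(Z)=\prod_{i=1}^N\theta(\hat z_{k,i}-b_{k,i}),\qquad\mathcal U_k(Z)=s_k\big(\Theta_k(Z),\ \Theta_{k-1}(Z)\,b_k\big),$$
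and $g(Z)=G(Z,\mathcal U(Z))+\frac12\|Z\|^2$.

**Lemma 4.1.** *(i) If $\|U-\mathcal U(Z)\|<\frac18$, then $G(Z,U)=G(Z,\mathcal U(Z))$.*

*(ii) If $\Theta_K(Z)=0$, then $\|\nabla g(Z)\|\ge\frac1{16}$.*

**Proof.** Define weights by
$$W_K=1,\qquad W_r=W_k(1-M_r)M_l,\qquad W_l=W_k(1-M_r)(1-M_l).\tag{4.2}$$
Put $W_k'=W_kM_r$ at internal nodes and $W_k'=W_k$ at leaves. Then $\partial G/\partial e_k=2^{j(k)}W_k$. For fixed values of the $M_k$, $G$ is affine in the $h_k$, with coefficients $2^{j(k)}W_k'$.

(i) If $\prod_iB(\hat z_{k,i})\ne0$, then $\hat z_k$ is within $\frac14$ of a unique vertex of $\{0,1\}^N$ in the maximum norm. In that case $\Theta_k$ is 1 if this vertex is $b_k$ and 0 otherwise. Consequently, for every $Z$ and every $U$ as in (i),
$$M_k=\prod_i\psi(\hat z_{k,i}-b_{k,i}).\tag{4.3}$$
For $k>1$, the weight $W_k'$ contains the factor $M_{k-1}$. Indeed, if $k$ is internal, $k-1$ is its right child. If $k$ is a leaf, $k-1$ is the left sibling of the first right child on the path from $k$ to the root. Thus $W_k'\ne0$ implies $\Theta_{k-1}=1$, and then $S(\hat u_{k,i})=b_{k,i}$. We may therefore replace $h_k$ by $\sum_ib_{k,i}\varphi(\hat z_{k,i})$ without changing $G$. The resulting expression does not involve $U$.

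(ii) We use this expression. Induction on (4.1) gives $-C\le e_k\le(3j(k)+1)C$. Hence the bracket in (4.1) exceeds $h_k$ by at least $C/2$, and $3j(k)C+e_l-e_r\ge C$. It follows that
$$2^{-j(k)}\frac{\partial g}{\partial\hat z_{k,i}}=\hat z_{k,i}+W_k'b_{k,i}\varphi'(\hat z_{k,i})-\lambda_k\frac{\partial M_k}{\partial\hat z_{k,i}},\tag{4.4}$$
where $\lambda_K=0$ and the children of each node $k$ satisfy $\lambda_r\ge CW_k$ and $\lambda_l\ge CW_k(1-M_r)$.

Suppose that $\|\nabla g\|<\frac1{16}$, so that all the quantities (4.4) are below $\frac1{16}$ in modulus. Then
$$\lambda_k\ge C/2\quad\text{implies}\quad M_k\notin[\delta,1-\delta].\tag{4.5}$$
Indeed, if $M_k\in[\delta,1-\delta]$, some factor in (4.3) is at most $1-\delta/N$, and the corresponding partial derivative of $M_k$ has modulus at least $\delta^2/N$. The last term of (4.4) then has modulus at least 4, while the other two contribute at most $9/4$.

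Now descend from the root, where $M_K=0$. At an internal node, stop if $M_r>1-\delta$. Otherwise move to $r$ if $M_l>1-\delta$, and to $l$ if not. Stop also on reaching a leaf. Inductively, each visited node has $M_k<1$ and $W_k\ge(1-\delta)^{2(H-j(k))}$: these bounds let us apply (4.5) first to $r$ and then to $l$, so every factor used in (4.2) exceeds $1-\delta$. At the final node, $M_k<1$ and $W_k'\ge(1-\delta)^{2H}\ge\frac{15}{16}$.

Choose $i$ with $|\hat z_{k,i}-b_{k,i}|>\frac18$ and multiply (4.4) by the sign of this difference. The last term contributes a nonnegative amount. If $|\hat z_{k,i}|\le2$, the first two terms equal $\hat z_{k,i}-W_k'b_{k,i}$ and contribute at least $\frac18-\frac1{16}$. If $|\hat z_{k,i}|>2$, they contribute at least 1. This is a contradiction. $\square$

### 4.2 Representation by quadratic equations

Write $X=(Z,U)$. For a matrix $A(X)$ that is affine in $X$, let $A'[\xi]=A(X+\xi)-A(X)$.

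**Lemma 4.2.** *There exist an everywhere invertible affine matrix $A(X)$ and vectors $q$ and $\ell$, all independent of the keys, with the following properties. Let $\mathcal V(X)=A(X)^{-1}q$ and $\tilde G=\langle\ell,\mathcal V\rangle$. For a polylogarithmic $\Pi\ge100$, independent of $H$ and of the keys, and for all $X$,*

*(i) $\|A'\|$, $\|A^{-1}\|$, $\|A^{-T}\ell\|$, $\|\nabla\mathcal V\|$ and $\|\nabla^i\mathcal U\|$ $(1\le i\le p+1)$ are at most $\Pi$;*

*(ii) $\|A(0)\|$, $\|\ell\|$, $\|\mathcal V\|$ and $\|\mathcal U\|$ are at most $\Pi\sqrt Q$;*

*(iii) $\|A(X)^{-1}A'[(0,\mathcal U(Z)-U)]\|\le\Pi$;*

*(iv) $\|\nabla\tilde G-\nabla G\|\le\epsilon$.*

**Proof.** *Approximation.* Let $\zeta(t)=(t-\mathrm i)/(t+\mathrm i)$. Viewed as a function of $\zeta$, each $\gamma\in\{S,B,\varphi\}$ is of Gevrey order 2 on the unit circle. Hence $\gamma=\sum_{n\in\mathbb Z}\gamma_n\zeta^n$ with $|\gamma_n|\le\kappa e^{-\sqrt{|n|}/\kappa}$. Truncation to $|n|\le J=O(\log^2\epsilon)$ gives a real function $\tilde\gamma$ with $|\tilde\gamma-\gamma|+|\tilde\gamma'-\gamma'|\le\epsilon^{10}$ on $\mathbb R$. Define $\tilde G$ and $\tilde W_k$ by using these truncations in (4.1) and (4.2).

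The function $G$ is affine in each of the at most $(3N+1)K$ values of $S$, $B$ and $\varphi$ that it uses. On the box containing these values, enlarged by $\epsilon^{10}$, it is bounded by $Q$ times a polylogarithmic factor. Being multi-affine, it has first and second partial derivatives obeying a bound of the same form. Thus $\|\nabla\tilde G-\nabla G\|$ is at most $Q^3\epsilon^{10}$ times a polylogarithmic factor, which proves (iv).

*The equations.* We use complex unknowns, identified with pairs of real ones. To multiply an unknown $a_0$ by $\tilde\gamma(t)$, introduce unknowns satisfying
$$(t+\mathrm i)a_n=(t-\mathrm i)a_{n-1},\qquad(t-\mathrm i)a_{-n}=(t+\mathrm i)a_{-n+1}\qquad(1\le n\le J),\tag{4.6}$$
and one more equal to $\sum_n\gamma_na_n$. Rewrite (4.1) as
$$e_k=\bar e+M_r(h_k-\bar e),\qquad\bar e=2C+\tfrac12(3j(k)C+e_l)+\tfrac12M_l(e_r-e_l-3j(k)C).$$
The approximate $e_k$ is then computed from $1$, $e_l$ and $e_r$ by $O(N)$ such multiplications and by affine combinations with constant coefficients. This gives a block of unknowns of polylogarithmic size for each node. Each equation (4.6) links two unknowns of the same block, and its $t$ is a component of $\hat z$ or $\hat u$ at that node or at one of its children.

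The whole system has the form $D(I-R)\hat v=\hat q$. Here $R$ is strictly triangular, $D$ is diagonal with entries $1$ or $t\pm\mathrm i$, $D(I-R)$ is affine in $X$, and $\hat q$ is constant. The entries of its solution are polylogarithmic.

Let $\Sigma$ be the diagonal matrix equal to $s_k$ on block $k$. Set $A=\Sigma^2D(I-R)\Sigma^{-1}$ and $q=\Sigma^2\hat q$, so that $\mathcal V=\Sigma\hat v$. Let $\langle\ell,V\rangle$ be $s_K$ times the real part of the component of $V$ corresponding to $e_K$. Then $\langle\ell,\mathcal V\rangle=\tilde G$.

*The estimates.* An entry of $\Gamma=(I-R)^{-1}$ is the response of one unknown to a unit perturbation in the definition of another. We have $|\zeta|=1$, $\sum|\gamma_n|=O(1)$ and $|\tilde S|,|\tilde B|\le1+\epsilon^{10}$, so responses within a block are $O(1)$. A perturbation leaves block $k$ only through $e_k$. At each level it is then multiplied by $\frac12$ and by the corresponding approximate factor in (4.2). Therefore:

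- the response in block $k'$ is zero unless $k'$ is $k$ or an ancestor of $k$, in which case it is $O(2^{j(k)-j(k')})$;
- the response of $e_K$ is $O(2^{j(k)-H}|\tilde W_k|)$.

Let $Y=\Sigma\Gamma\Sigma^{-1}$. The part of $Y$ corresponding to a height difference $i$ has entries $O(2^{-i/2})$. Each of its rows meets at most $2^i$ blocks, and each column at most one. Bounding its norm by the geometric mean of the largest row and column sums, and summing over $i\le H$, shows that $\|Y\|$ is polylogarithmic. So is the norm of $A^{-1}=YD^{-1}\Sigma^{-1}$.

The entries of $A^{-T}\ell$ in block $k$ are $O(Q\,2^{j(k)-H}|\tilde W_k|s_k^{-2})=O(|\tilde W_k|)$. By (4.2), the $|\tilde W_k|$ sum to at most 2 at each height. Hence $\|A^{-T}\ell\|$ is polylogarithmic.

Next, $A'[\xi]=\Sigma E$, where $E$ is block diagonal and its nonzero entries are, up to sign, the increments of the variables $t$ in (4.6). In block $k$, such an increment is at most $\sqrt2/s_k$ times the corresponding component of $\xi$ in modulus. This bounds $\|A'\|$. Each component of $X$ occurs in polylogarithmically many equations, so it also bounds $\nabla\mathcal V[\xi]=-YD^{-1}E\Sigma\hat v$.

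For the direction in (iii), the increment of $t$ is at most $1+|t|\le\sqrt2|t\pm\mathrm i|$ in modulus. The entries of $D^{-1}E$ are then at most $\sqrt2$, and (iii) follows from $A^{-1}A'[\xi]=YD^{-1}E$.

The bounds on $\nabla^i\mathcal U$ hold because $\mathcal U_k$ depends only on $Z_k/s_k$ and $Z_{k-1}/s_{k-1}$, and $1\le s_k\le\sqrt2s_{k-1}$. Finally, (ii) follows from $s_k\le\sqrt Q$ and $\sum_ks_k^2=(H+1)Q$. $\square$

### 4.3 The hard problem

Let $p\ge2$ and $\epsilon_P\le\epsilon^{(p+1)/p}$. We may suppose that $\Pi^2\ge N(H+1)$. Redefine
$$d=\Pi^4\max\big[\epsilon_P^{\frac1{p+1}},\epsilon^{\frac3{2p+1}}\big],\qquad w=\Pi^4\sqrt{\epsilon d},\qquad\alpha=\Pi^3\max[\epsilon,\epsilon_P/w],$$
and let $Q$ be the largest power of two not exceeding $\Pi^{-6}w^{-2}$. Since $\epsilon^{3/5}\le d\le\Pi^4\epsilon^{1/p}$, each of $\epsilon/w$, $w/d$ and $d$ is bounded by a positive power of $\epsilon$, and $2\le Q\le\epsilon^{-2}$. Direct substitution gives
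$$\Pi\alpha w\le d^{p+1},\qquad\epsilon_P\le\min[\Pi^{-8}w^2,\Pi^{-3}\alpha w],\qquad\alpha\le w,\qquad w\Pi\sqrt Q\le\Pi^{-2}.\tag{4.7}$$

The variables are $x=(z,u,v)=(dZ,wU,wV)$. Fix a smooth nondecreasing $\Xi$, equal to 0 on $(-\infty,9]$ and to 5 on $[81,\infty)$. Define
$$\begin{aligned}
f(x)&=w^2\big(\langle\ell,V\rangle+\tfrac12\|Z\|^2\big)+\Xi(\|u\|^2)+\Xi(\|v\|^2),\\
c_1(x)&=\alpha w\,(U-\mathcal U(Z)),\qquad c_2(x)=\Pi^{-1}w^2(A(X)V-q),\\
\mathcal F&=\{x:\ w\|Z\|\le10,\ \|u\|\le10,\ \|v\|\le10\}.
\end{aligned}\tag{4.8}$$
Let $x_0$ be the zero of $c=(c_1,c_2)$ at which every $\hat z_{k,i}$ equals $-1$. It depends on the keys only through $b_1$.

**Lemma 4.3.** *Problem (4.8) satisfies AS.1–AS.4 with $\beta=1$, and with $L$ and $\Delta$ depending only on $p$.*

**Proof.** By Lemma 4.2(ii) and (4.7), $w\|\ell\|$, $w\|A(0)\|$, $w\|\mathcal U\|$ and $w\|\mathcal V\|$ are at most $\Pi^{-2}$. As $w\le d$, $f$ and its derivatives are uniformly bounded on $\mathcal F$.

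We have $\|\nabla_uc_1\|=\alpha\le1$ and $\|\nabla_z^ic_1\|\le\Pi\alpha w/d^i\le1$ for $1\le i\le p+1$. The map $c_2$ is quadratic, with $\|\nabla^2c_2\|\le2$ and $\|\nabla c_2(0)\|\le1$. Its Jacobian is $O(1+w\|X\|+\|v\|)=O(1)$ on $\mathcal F$.

Finally, $x_0\in\mathcal F$ and $f(x_0)\le\frac12$. If $x\in\mathcal F$ and $f(x)\le f(x_0)+2$, then $w\|Z\|\le3$ and $\|u\|,\|v\|<9$, which gives AS.4. $\square$

We now rule out each of the two ways of terminating. We use repeatedly that $\chi(x,a)\ge-\langle a,h\rangle/\|h\|$ whenever $x+h/\|h\|\in\mathcal F$.

**Lemma 4.4.** *For problem (4.8), no point of $\mathcal F$ satisfies (2.2).*

**Proof.** Suppose that $c(x)\ne0$ and $\chi_{\frac12\|c\|^2}(x)\le\epsilon\|c\|$.

First move $V$ alone, in the direction $\mathcal V-V$. The derivative of $c$ is $(0,-c_2)$, and the direction has length at most $\Pi^2\|c_2\|/w$ in $x$-space. A unit step stays in $\mathcal F$ because $w\|\mathcal V\|\le1$. Therefore $\|c_2\|\le\Pi^2\epsilon\|c\|/w\le\frac12\|c\|$, and so $\|c\|\le2\|c_1\|$.

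Put $\xi_U=\mathcal U(Z)-U$, so that $\|c_1\|=\alpha w\|\xi_U\|$. Then
$$\|V-\mathcal V\|\le\Pi^2\|c_2\|/w^2\le2\Pi^4\epsilon\alpha w^{-2}\|\xi_U\|\le\|\xi_U\|/\Pi.$$
Since $w\|\xi_U\|\le11$, this also shows that $\|v\|\le1$.

Now move $X$ in the direction $\xi=(0,\xi_U)$ and $V$ in the direction
$$-A^{-1}A'[\xi]V=\nabla\mathcal V[\xi]-A^{-1}A'[\xi](V-\mathcal V).$$
The derivative of $c$ is $(-c_1,0)$. By Lemma 4.2(i) and (iii), the length in $x$-space is at most $2\Pi w\|\xi_U\|$. A unit step stays in $\mathcal F$ because $w\|\mathcal U\|\le1$ and $\|v\|\le1$. Hence
$$\chi_{\frac12\|c\|^2}(x)\ge\frac{\alpha\|c_1\|}{2\Pi}\ge\frac{\Pi^2}4\epsilon\|c\|,$$
a contradiction. $\square$

**Lemma 4.5.** *For problem (4.8), no pair $(x,y)$ with $\Theta_K(Z)=0$ satisfies (2.3).*

**Proof.** Suppose that such a pair exists. Write $y=(y_1,y_2)$ and $\chi_*=\chi_\Lambda(x,y)$. By (4.7),
$$\|U-\mathcal U(Z)\|\le\Pi^{-3},\qquad\|V-\mathcal V\|\le\Pi^2\epsilon_P/w^2\le1.$$
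Thus $\|u\|,\|v\|\le1$, and the terms in $\Xi$ vanish near $x$. The vector $\nabla_v\Lambda=w\ell+\Pi^{-1}wA^Ty_2$ has norm at most $\chi_*$, so
$$\|y_2\|\le\Pi^2(1+\chi_*/w).\tag{4.9}$$

Move $X$ in a direction $\xi=(\xi_Z,\xi_U)$ and $V$ in the direction $\nabla\mathcal V[\xi]$. The derivative of $c_2$ is $\Pi^{-1}w^2A'[\xi](V-\mathcal V)$. By Lemmas 4.1(i) and 4.2(iv), the derivative of $\Lambda$ is
$$w^2\langle\nabla g,\xi_Z\rangle+\alpha w\langle y_1,\xi_U-\nabla\mathcal U[\xi_Z]\rangle+\mathcal E,\qquad|\mathcal E|\le(\epsilon w^2+\Pi^2\epsilon_P\|y_2\|)\|\xi\|.\tag{4.10}$$

If $y_1\ne0$, choose $\xi=(0,-y_1/\|y_1\|)$. The length in $x$-space is at most $2\Pi w$, so (4.7) and (4.10) give $\|y_1\|\le1+\|y_2\|+2\Pi\chi_*/\alpha$. With (4.9), this yields
$$\|(y,1)\|\le4\Pi^2(1+\chi_*/\alpha),$$
which also holds if $y_1=0$. But (2.3) gives $\chi_*/\alpha\le\Pi^{-3}\|(y,1)\|$. Therefore
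$$\|(y,1)\|\le8\Pi^2,\qquad\chi_*\le8\Pi^2\epsilon.\tag{4.11}$$

Next choose $\xi_Z=-\nabla g/\|\nabla g\|$ if $w\|Z\|\le9$, and $\xi_Z=-Z/\|Z\|$ otherwise. In both cases $\langle\nabla g,\xi_Z\rangle\le-\frac1{16}$. In the first case this is Lemma 4.1(ii). In the second it follows from $\|\nabla g-Z\|\le\Pi^2\sqrt Q+\epsilon\le1/w$.

Take $\xi_U=\nabla\mathcal U[\xi_Z]$. Then $\|\xi\|\le2\Pi$, the length in $x$-space is at most $d+3\Pi^2w\le2d$, and a unit step stays in $\mathcal F$. By (4.7) and (4.11), $|\mathcal E|\le w^2(2\Pi\epsilon+16\Pi^{-3})\le w^2/32$. Thus (4.10) gives
$$\chi_*\ge\frac{w^2}{64d}=\frac{\Pi^8\epsilon}{64},$$
contradicting (4.11). $\square$

**Lemma 4.6.** *Let the keys be independent and uniformly distributed. For any algorithm, possibly randomized, with probability at least $\frac12$ none of the first $Q$ evaluation points satisfies (2.2) or (2.3).*

**Proof.** Consider a modified run in which the $k$-th evaluation is answered with $\Theta_{k'}$ replaced by zero for all $k'>k$. That answer depends only on $b_1,\dots,b_{k+1}$, so the $k$-th point is independent of the keys $b_{k'}$ with $k'>k$.

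A given point lies in the support of $\Theta_{k'}$ for at most one value of $b_{k'}$. With probability at least $1-K^22^{-N}\ge\frac12$, the $k$-th point therefore avoids this support for all $k<k'\le K$. On this event the first $K-1\ge Q$ answers are the true ones, and $\Theta_K=0$ at the corresponding points. Lemmas 4.4 and 4.5 complete the proof. $\square$

We may now state the lower bound. A doubly logarithmic term also appears, for first-order methods, in [10].

**Theorem 4.7.** *Let $p\ge1$. There are constants $L,\Delta,\kappa$, depending only on $p$, with the following property. For all sufficiently small $\epsilon_D$, all $\epsilon_P\in(0,\frac12]$ and every deterministic algorithm, there is a problem satisfying AS.1–AS.4, with $\beta=1$ and $\|c(x_0)\|\le2$, on which the algorithm needs at least*
$$\frac1\kappa\Big(\epsilon_D^{-\frac{p+1}p}+\frac{\min\big[\epsilon_P^{-1/(p+1)},\ \epsilon_D^{-3/(2p+1)}\big]}{\epsilon_D\,|\log\epsilon_D|^\kappa}+\operatorname{ll}(\epsilon_P)\Big)$$
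*evaluations to produce a point satisfying (2.2) or (2.3).*

**Proof.** It suffices to treat each term separately.

*First term.* By [6, Theorem 1 and Lemma 3], every deterministic algorithm needs $\Omega(\epsilon^{-(p+1)/p})$ evaluations to achieve $\|\nabla f\|\le\epsilon$ on a constant multiple of $a^{p+1}\bar f_T(O^Tz/a)$. Here $O$ has orthonormal columns, $a=\Theta(\epsilon^{1/p})$ and $T=\Theta(a^{-(p+1)})$. The function $\bar f_T$ is a sum of $T$ bounded terms, its gradient is $O(\sqrt T)$, and its higher derivatives are bounded independently of $T$. Hence $f$ and its derivatives up to order $p+1$ are $O(1)$. Add a variable $t$ and the constraint $c=t$, with $\mathcal F$ the whole space. Then (2.2) never holds, and (2.3) implies $\|\nabla f\|\le\epsilon$.

*Second term.* If $p=1$ or $\epsilon_P>\epsilon^{(p+1)/p}$, this term is dominated by the first. Otherwise apply Lemmas 4.3 and 4.6, noting that $Q\ge1/(2\Pi^{14}\epsilon d)$.

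*Third term.* Take $\mathcal F=\mathbb R$, $f=0$ and $x_0=2$. Start with $c^{(0)}(t)=t$, $a_0=0$ and $\rho_0=1$. Suppose that $c^{(k)}(t)=t-a_k$ for $|t-a_k|\le\rho_k$, and that the first $k$ evaluation points are at distance at least $\rho_k$ from $a_k$.

Set $\rho_{k+1}=\gamma\rho_k^{p+2}$ for a small constant $\gamma\le\frac16$. Choose $a_{k+1}=a_k\pm\rho_{k+1}$ at distance at least $\rho_{k+1}$ from the next evaluation point, and answer with
$$c^{(k+1)}(t)=c^{(k)}(t)-(a_{k+1}-a_k)\,\theta\big((t-a_k)/\rho_k\big).$$
This preserves the earlier answers and the induction hypothesis.

If $\gamma$ is small enough, the derivatives of orders $1$ to $p+1$ of the accumulated perturbation are at most $\frac12$. Hence AS.2 holds and $(c^{(k)})'\ge\frac12$, which excludes (2.2). At the first $k$ points, $|c^{(k)}|\ge\rho_k\ge\gamma^{(p+2)^k}$. So (2.3) requires $k\ge\operatorname{ll}(\epsilon_P)/\log(p+2)-O(1)$, and the first term absorbs the additive constant. $\square$

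## 5 Discussion

Theorem 2.5 improves the bound of [1] under the same assumptions. Like the method of [1], Algorithm 2.3 needs no Lipschitz constant and only approximate local solutions of its subproblems. For $p=1$, Theorems 2.5 and 4.7 give the exact order $\epsilon_D^{-2}+\log\log\epsilon_P^{-1}$.

To compare the results for $p\ge2$, let $\epsilon_P=\epsilon_D^a$ with $a>0$ fixed. The exponent of $1/\epsilon_D$ in [1] is $(p+1+a)/p$, which grows without bound in $a$. Theorems 3.3 and 4.7 show that the optimal exponent under AS.1–AS.4 is as follows.

| Range of $a$ | Optimal exponent | Case $p=2$ |
|---|---|---|
| $a\le\frac{p+1}p$ | $\frac{p+1}p$ | $\frac32$ for $a\le\frac32$ |
| $\frac{p+1}p\le a\le\frac{3(p+1)}{2p+1}$ | $1+\frac a{p+1}$ | $1+\frac a3$ for $\frac32\le a\le\frac95$ |
| $a\ge\frac{3(p+1)}{2p+1}$ | $\frac{2p+4}{2p+1}$ | $\frac85$ for $a\ge\frac95$ |

In particular, scaling the KKT conditions does not make equality constraints free. Once $a>(p+1)/p$, no algorithm attains the unconstrained order, even when started from a feasible point. By Lemma 4.6, randomization does not change this conclusion.

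For a general convex set $\mathcal F$, the first two rows of the table remain exact, by Theorems 2.5 and 4.7. In the third range we have shown only that the optimal exponent lies between $(2p+4)/(2p+1)$ and $1+\min[a,2]/(p+1)$. For $p=2$ and $a\ge2$, these are $8/5$ and $5/3$. Lemma 3.2 does not extend directly, because $\chi_\Lambda$ no longer controls $\|\nabla_x\Lambda\|$ at the boundary of $\mathcal F$. This case remains open.

Three further limitations should be noted. The upper and lower bounds differ by powers of $|\log\epsilon_D|$ in the last two ranges. Algorithm 3.1 uses the problem constants and a global search on its models, so it establishes an evaluation bound rather than a practical method. Finally, as in [6], the dimension of the hard problems grows as $\epsilon_D$ decreases, so the lower bound concerns guarantees that are independent of $n$ and $m$.
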